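# Kernel Observers on Arbitrary Sensor Arrays: Sharp Conditions for Analytic, Matérn and Related Kernels with Generic Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a prescribed array of point sensors in $\mathbb R^d$ observes a stationary kernel model whose weights evolve linearly, given only the cyclic index $l$ of the dynamics. For every real analytic, strictly positive definite kernel with a generic shape matrix, we prove that *any* $2l$ distinct sensors suffice, whatever the centers and the Jordan structure. The number $2l$ is optimal. For the Matérn, rational quadratic and several other families, with all hyperparameters generic, we characterize the arrays that work for all centers and dynamics. An array of $N$ sensors does so exactly when at most $N-l$ pairs of sensors, counting degenerate pairs, share a midpoint. For Gaussian kernels and algebraic data, we remove genericity on the line and replace it by explicit arithmetic conditions in higher dimensions. The same statements hold for actuators.

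## 1 Introduction

A field that varies in space and time can be modeled as a combination of $M$ kernel functions whose weights obey a linear recursion. Estimation and control then become finite-dimensional problems, and one hopes to solve them with far fewer than $M$ sensors and actuators. Often the sensors are already installed, or must be installed before the dynamics are learned. A useful guarantee should therefore apply to a given array and should not involve the eigenvectors of the transition matrix $A$.

Kingravi, Maske and Chowdhary [1] proposed a guarantee of this kind. Their Propositions 2.1–2.3 identify the cyclic index $l$ of $A$, its largest geometric multiplicity, as a lower bound on the number of sensors. For diagonalizable $A$ with real nonzero spectrum, they assert observability when the kernel matrix is *$l$-shaded*, a condition on its nonzero entries and on the independence of its columns. They offer the Gaussian kernel at distinct points as an example. However, shadedness is not preserved by a change of basis, and the assertion fails for non-diagonal $A$ (Section 2.1).

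The sequels [2, 3] develop the model and study randomly drawn sensors. The Hautus test [4] and the criteria of dynamical sampling [5] are exact, but require the eigenvectors. For a fixed analytic kernel with independent atoms, the Hautus test readily shows that almost every placement of $l$ sensors works. This says nothing about a specified array, such as a grid. The closest deterministic result we know is due to Tang [6], who characterizes the sets of $l$ sensors that observe all circulant matrices of cyclic index $l$. There the eigenbasis is the Fourier basis and is known in advance.

We give conditions on the array that hold for arbitrary eigenvectors, complex or zero eigenvalues, and nontrivial Jordan blocks.

1. For a real analytic, strictly positive definite kernel $\kappa(S(x-c))$ with generic matrix $S$, every array of $2l$ sensors works. A centrally symmetric array of $2l-1$ sensors can fail for all stationary kernels at once.
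2. For the Matérn, rational quadratic, powered exponential and periodic families with generic hyperparameters, the largest cyclic index that an array handles for all centers is an elementary invariant, its *folding number*. For these families $l$ sensors suffice if no midpoint of sensors is a midpoint of centers.
3. For the Gaussian kernel on the line with algebraic data, every array of $2l$ sensors works, with no exceptional case. Explicit versions hold in every dimension.

Section 2.1 fixes the model, and Section 2.2 proves these results together with an extension to infinite dictionaries. Section 3 shows why hypotheses on the kernel are needed and treats a diffusion equation.

## 2 Kernel Observers on a Given Array

### 2.1 Problem Formulation

Let $\kappa:\mathbb R^d\to\mathbb R$ be continuous and even, as is every continuous real stationary covariance. Let $C=\{c_1,\dots,c_M\}$ be distinct centers and $X=\{x_1,\dots,x_N\}$ distinct sensors. The field at time $\tau$ is $\sum_j (w_\tau)_j\,\kappa(x-c_j)$. Omitting noise, which does not affect observability, the model of [1] is

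$$
w_{\tau+1}=Aw_\tau,\qquad y_\tau=Kw_\tau,\qquad K_{ij}=\kappa(x_i-c_j),
$$

with $A\in\mathbb R^{M\times M}$. The cyclic index of $A$ is $\max_{\lambda\in\mathbb C}\dim\ker(A-\lambda I)$. By the Hautus test [4], $(A,K)$ is observable if and only if $K$ is injective on every complex eigenspace of $A$.

Let $\mu\le M$ be the degree of the minimal polynomial of $A$. For an observable pair, the outputs at times $0,\dots,\mu-1$ determine $w_0$. If all eigenvalues are positive, any $\mu$ distinct times do. Indeed, each output is then a real exponential polynomial with $\mu$ coefficients, and by Rolle's theorem it either vanishes identically or has fewer than $\mu$ real zeros.

We identify a weight vector with the measure $\sum_jw_j\delta_{c_j}$. For any compactly supported complex measure $w$, put

$$
T_\kappa w=\Big(\int\kappa(x_i-c)\,dw(c)\Big)_{i=1}^N ,
$$

so that $T_\kappa$ extends $K$. We write $g_Q(t)=e^{-t^TQt}$ for positive definite $Q$.

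**The obstruction.** Take the Gaussian kernel on the line, with

$$
C=\{-1,1\},\qquad X=\{0\},\qquad A=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$

The eigenvalues are $1$ and $3$, and both entries of $K$ are positive, so the hypotheses of [1, Propositions 2.1 and 2.3] hold. Yet $K$ annihilates the eigenvector $(1,-1)^T$.

More generally, every nonzero real vector in $\ker K$ is an eigenvector of some matrix with simple spectrum. When $N<M$, no fixed $K$ can therefore serve all real $A$. We must either allow exceptional kernels or restrict the entries of $A$. We do the first in Propositions 2.1 and 2.3, and the second in Proposition 2.5.

**Generic hyperparameters.** Suppose $\kappa_\theta(t)$ is real analytic in $\theta$ for each $t$, where $\theta$ ranges over a connected open set. A property holds for *generic* $\theta$ if it holds outside the zero set of a nonzero real analytic function. Such a set is closed and has measure zero. We use the following principle.

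> **(G)** If each eigenspace $E$ of $A$ admits one parameter at which $K$ is injective on $E$, then $(A,K)$ is observable for generic $\theta$.

To see this, choose for each $E$ a minor of $K|_E$ of order $\dim E$ that is not identically zero, and multiply the squared moduli of these minors.

The exceptional set may depend on $(A,C,X)$, but a single null set covers the countably many rational triples. Thus $\theta$ can be drawn once, before the array is chosen and before $A$ is learned in finite precision.

Our problem is to decide, from $X$ and $l$, whether every model of cyclic index at most $l$ is observable for generic hyperparameters.

### 2.2 Theoretical Results

Proposition 2.1 gives a sensor count valid for all arrays. Proposition 2.2 gives a lower bound for each array, and Proposition 2.3 attains it for the families listed in Proposition 2.4. Proposition 2.5 removes genericity for Gaussian kernels, and Proposition 2.6 treats infinite dictionaries.

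**Definition 2.1 (Folding Number).** For $z\in\mathbb R^d$, let $h_z$ be the number of unordered pairs $\{x,x'\}\subset X$ with $x+x'=2z$, where $x=x'$ is allowed. Set

$$
\Delta(X)=N-\max_{z\in\mathbb R^d}h_z,\qquad \Delta(X,C)=N-\max_{2z\in C+C}h_z .
$$

We call $\Delta(X)$ the *folding number* of $X$.

The quantity $N-h_z$ counts the sensors that remain after we discard any sensor at $z$ and one sensor from each mirror pair about $z$. Pairs with a common midpoint are disjoint, and at most one is degenerate. Hence

$$
\lfloor N/2\rfloor\le\Delta(X)\le N-1,\qquad \Delta(X)\le\Delta(X,C).
$$

Centrally symmetric arrays, including uniform rectangular grids, have $\Delta(X)=\lfloor N/2\rfloor$. The value $N-1$ is attained exactly by *Sidon sets*, whose pairwise sums are all distinct.

Call $\kappa$ *regular* if it is real analytic and strictly positive definite. The Gaussian, Cauchy and inverse multiquadric kernels are regular. Our first lemma uses the flat limit introduced by Driscoll and Fornberg [7]; see [8] for its Vandermonde structure. We apply it to an arbitrary subspace of weights.

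**Lemma 2.1.** *Let $d=1$, let $\kappa$ be regular, and let $E$ be a $q$-dimensional space of compactly supported complex measures. If $N\ge2q$, then $T_{\kappa(s\,\cdot)}$ is injective on $E$ for all real $s$ outside a set with no accumulation point.*

*Proof.* By Bochner's theorem, $\kappa(t)=\int e^{\mathrm it\xi}d\rho(\xi)$ for a finite positive measure $\rho$. Its support is infinite, since otherwise the Gram matrices of $\kappa$ would have bounded rank. As $\kappa$ is smooth, the moments $m_n=\int\xi^nd\rho$ exist and $\kappa^{(n)}(0)=\mathrm i^nm_n$. For $x,c$ in a bounded set and small $s$,

$$
\kappa(s(x-c))=\sum_{p,n\ge0}m_{p+n}\,s^{p+n}\,\frac{(\mathrm ix)^p}{p!}\,\frac{(-\mathrm ic)^n}{n!},\tag{1}
$$

with absolute and uniform convergence.

A nonzero compactly supported measure has a nonzero moment, by the Weierstrass theorem. Gaussian elimination therefore gives a basis $w_1,\dots,w_q$ of $E$ and integers $n_1<\dots<n_q$ such that $\int(-\mathrm ic)^n/n!\,dw_a$ equals $0$ for $n<n_a$ and $1$ for $n=n_a$. Since the sensors are distinct, there are vectors $u_0,\dots,u_{N-1}\in\mathbb C^N$ with

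$$
\sum_j(u_p)_j\frac{(\mathrm ix_j)^n}{n!}=\delta_{pn}\qquad(0\le n<N).
$$

Then (1) yields

$$
s^{-p}s^{-n_a}\,u_p^TT_{\kappa(s\,\cdot)}w_a=m_{p+n_a}+O(s).\tag{2}
$$

We claim that the real $N\times q$ matrix $(m_{p+n_a})$ has rank $q$. Otherwise some nonzero real polynomial $P(\xi)=\sum_a\gamma_a\xi^{n_a}$ is orthogonal in $L^2(\rho)$ to all polynomials of degree less than $N$. By Descartes' rule of signs, $P$ has at most $q-1$ positive zeros and at most $q-1$ negative zeros. It thus changes sign at most $2q-1$ times.

Let $R$ be the product of the factors $\xi-\zeta$ over these sign changes $\zeta$. Then $\deg R<N$, while $PR$ has constant sign and finitely many zeros. Since $\rho$ has infinite support, $\int PR\,d\rho\ne0$. This contradiction proves the claim.

By (2), $T_{\kappa(s\,\cdot)}$ is injective on $E$ for small $s\ne0$. Some minor of order $q$ is therefore a nonzero analytic function of $s\in\mathbb R$, and its zeros do not accumulate. ∎

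**Proposition 2.1.** *Let $\kappa$ be regular on $\mathbb R^d$, and let $K_{ij}=\kappa(S(x_i-c_j))$. For every set of centers, every $A$ of cyclic index at most $l$, and every array of $N\ge2l$ distinct sensors, $(A,K)$ is observable for generic $S\in\mathbb R^{d\times d}$.*

*Proof.* Choose $b\in\mathbb R^d$ such that $x\mapsto b^Tx$ is injective on $X\cup C$. At $S=s\,e_1b^T$ we have

$$
K_{ij}=\kappa_1\big(s(b^Tx_i-b^Tc_j)\big),\qquad \kappa_1(t)=\kappa(te_1).
$$

The kernel $\kappa_1$ is regular, the projected sensors are distinct, and so are the projected centers. By Lemma 2.1, each eigenspace admits a value of $s$ at which $K$ is injective on it. Now apply (G) on the parameter space $\mathbb R^{d\times d}$. ∎

On the line, $S$ is the inverse bandwidth. The exceptional bandwidths are then isolated, and all sufficiently large bandwidths work.

We turn to the lower bound, which already holds within the class of matrices considered in [1].

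**Proposition 2.2.** *Suppose $\Delta(X)<l$. For every $M\ge2l$ there are $M$ centers and a symmetric positive definite $A$ of cyclic index $l$ such that $(A,K)$ is unobservable for every even $\kappa$. In particular, $2l$ cannot be replaced by $2l-1$ in Proposition 2.1.*

*Proof.* Choose $z$ with $N-h_z<l$, and any $v\ne0$. Let $C$ contain the points $z\pm av$ for $1\le a\le l$. Let $E$ be the span of the $l$ vectors $\delta_{z+av}-\delta_{z-av}$. Take $A$ symmetric, equal to the identity on $E$, and with simple eigenvalues $2,3,\dots$ on $E^\perp$.

For $w\in E$, the field $f=\kappa*w$ satisfies $f(2z-x)=-f(x)$. This imposes $h_z$ independent linear relations on its values on $X$. Hence $K|_E$ has rank at most $N-h_z<l$, and the Hautus test fails. For the last assertion, take a centrally symmetric array of $2l-1$ points. ∎

For sufficiently rich kernels, this reflection is the only obstruction. The rank-raising step in the next proof is the classical argument behind the theorems of Flanders [9] and Brešar and Šemrl [10]. The bound (3) is what links it to the geometry of the array.

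**Lemma 2.2.** *Let $E$ be a $q$-dimensional space of compactly supported complex measures on $\mathbb R^d$, with $q\ge1$. Suppose either that $q\le\Delta(X)$, or that the measures are supported on $C$ and $q\le\Delta(X,C)$. Then $T_\kappa$ is injective on $E$ for some positive combination $\kappa$ of at most $q$ Gaussians $g_Q$.*

*Proof.* Write $\Delta$ for $\Delta(X)$ in the first case and for $\Delta(X,C)$ in the second. For $0\ne w\in E$, define

$$
V_w=\{u\in\mathbb C^N: u^TT_{g_Q}w=0\text{ for all positive definite }Q\}.
$$

We first show that

$$
\dim V_w\le N-\Delta.\tag{3}
$$

We may assume $V_w\ne0$. For $0\ne u\in V_w$, define a measure $\nu$ by

$$
\int\varphi\,d\nu=\sum_iu_i\int\varphi(x_i-c)\,dw(c).
$$

It annihilates every $g_Q$. The span of the $g_Q$ is an algebra that vanishes nowhere and separates $t$ from $t'$ unless $t'=\pm t$. By the Stone–Weierstrass theorem, it is dense in the even continuous functions on any closed ball about $0$. Thus $\nu$ is odd, and its support is symmetric about $0$.

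Fix $b$ such that $t\mapsto b^Tt$ is injective on $X+X$, and in the second case on $(X+X)\cup(C+C)$. It is then injective on $X$ as well. Let $\alpha^-$ and $\alpha^+$ be the minimum and maximum of $b^Tc$ on $\operatorname{supp}w$. Among the sensors with $u_i\ne0$, let $x^-$ and $x^+$ minimize and maximize $b^Tx$.

Only the term of $\nu$ belonging to $x^+$ reaches the hyperplane $b^Tt=b^Tx^+-\alpha^-$, so there is no cancellation near it. The maximum of $b^Tt$ on $\operatorname{supp}\nu$ is therefore $b^Tx^+-\alpha^-$. Likewise, the minimum is $b^Tx^--\alpha^+$. Symmetry of the support gives

$$
b^T(x^++x^-)=\alpha^++\alpha^- .
$$

By the choice of $b$, the point $2z=x^++x^-$ does not depend on $u$, and in the second case it belongs to $C+C$. Hence $x^+$ takes at most $h_z\le N-\Delta$ values as $u$ varies. But $V_w$ has an echelon basis whose members have distinct points $x^+$. This proves (3).

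We now construct the kernel, starting from $\kappa=0$. Suppose $T_\kappa|_E$ has rank $r<q$, and choose a nonzero $w$ in its kernel. The vectors $u$ that annihilate $T_\kappa E$ form a space of dimension $N-r>N-\Delta$. By (3), one of them lies outside $V_w$. So there is a Gaussian $g$ with $T_gw\notin T_\kappa E$.

Choose $w_1,\dots,w_r\in E$ whose images form a basis of $T_\kappa E$. For small $\beta>0$, the vectors

$$
T_{\kappa+\beta g}w_1,\ \dots,\ T_{\kappa+\beta g}w_r,\ \ \beta^{-1}T_{\kappa+\beta g}w=T_gw
$$

are independent, because their limits as $\beta\to0$ are independent. Adding $\beta g$ therefore raises the rank. After at most $q$ steps the rank is $q$. ∎

**Definition 2.2 (Free Family).** An analytic family of even kernels with $\kappa_\theta(0)=1$ is *free* if the functions $\theta\mapsto\kappa_\theta(t_k)$ are algebraically independent over $\mathbb C$ whenever $t_1,\dots,t_n$ are nonzero and distinct up to sign.

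**Proposition 2.3.** *Let $\{\kappa_\theta\}$ be a free family, or the family of mixtures $\sum_{a=1}^l\beta_ag_{Q_a}$ with parameters $\beta_a>0$ and $Q_a\succ0$.*

*(a) If $\Delta(X,C)\ge l$, then for every $A$ of cyclic index at most $l$, the pair $(A,K)$ is observable for generic $\theta$.*

*(b) An array $X$ has this property for every finite set of centers if and only if $\Delta(X)\ge l$.*

*Proof.* Let $E$ be an eigenspace of $A$, with basis matrix $W$. Lemma 2.2 gives a mixture $\kappa$ for which a minor of $KW$ of order $\dim E$ is nonzero. Splitting one term if necessary, we may take it to have exactly $l$ terms. For mixtures, (a) now follows from (G).

For a free family, rescale this mixture so that $\kappa(0)=1$. List the nonzero differences $x_i-c_j$, up to sign, as $t_1,\dots,t_n$. For even kernels equal to $1$ at the origin, the chosen minor is a fixed polynomial in the values at $t_1,\dots,t_n$. The mixture shows that this polynomial is nonzero. By freeness it is nonzero at some $\kappa_\theta$, and (G) gives (a).

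Part (b) follows from (a), the inequality $\Delta(X,C)\ge\Delta(X)$, and Proposition 2.2. ∎

For these families, with generic hyperparameters, we obtain three sensor counts:

- **$2l$ sensors** suffice in any position.
- **$l+1$ sensors** suffice for all centers exactly when they form a Sidon set. No array of $l$ sensors suffices for all centers.
- **$l$ sensors**, the least number possible, suffice when $(X+X)\cap(C+C)=\emptyset$. An example is $C\subset\mathbb Z^d$ with $X\subset\mathbb Z^d+\frac14e_1$.

Several standard covariance families [11] are free.

**Proposition 2.4.** *Write $r=(t^TQt)^{1/2}$ with $Q\succ0$. The following families are free, with all listed parameters varying and all scalar parameters positive.*

- *Rational quadratic: $(1+r^2)^{-\alpha}$, with parameters $(\alpha,Q)$.*
- *Matérn: $\Gamma(\nu)^{-1}\int_0^\infty v^{\nu-1}e^{-v-r^2/(4v)}dv$, with parameters $(\nu,Q)$.*
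- *Powered exponential: $e^{-r^\gamma}$, with parameters $(\gamma,Q)$ and $\gamma<2$.*
- *Periodic and locally periodic, for $d=1$: $e^{-\alpha\sin^2\omega t}$ and $e^{-\alpha\sin^2\omega t-\beta t^2}$, with parameters $(\alpha,\omega)$ and $(\alpha,\omega,\beta)$.*

*Proof.* Let $t_1,\dots,t_n$ be as in Definition 2.2. The matrices $t_kt_k^T$ are distinct, so there is $Q_0\succ0$ for which the numbers $r_k=(t_k^TQ_0t_k)^{1/2}$ are distinct. On the line take $Q_0=1$. For each $s$ in an interval, the table gives a path of parameters along which $-\alpha^{-1}\log\kappa_\theta(t_k)\to G_k(s)$ as $\alpha\to\infty$.

| Family | Path | $G_k(s)$ |
|---|---|---|
| Rational quadratic | $Q=s^2Q_0$ | $\log(1+s^2r_k^2)$ |
| Matérn | $\nu=\alpha,\ Q=\alpha^2s^2Q_0$ | $\phi(sr_k)$ |
| Powered exponential | $\gamma=s,\ Q=\alpha^{2/s}Q_0$ | $r_k^s$ |
| (Locally) periodic | $\omega=s,\ \beta=1$ | $\sin^2(sr_k)$ |

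In the Matérn case, the substitution $v\mapsto\alpha v$, Laplace's method and Stirling's formula give

$$
\phi(y)=\min_{v>0}\Big(v+\frac{y^2}{4v}-\log v\Big)-1=\sqrt{1+y^2}-1-\log\frac{1+\sqrt{1+y^2}}2 .
$$

In each row the analytic functions $G_k$ are linearly independent. This is standard for the exponentials $r_k^s$. In the other rows $G_k(s)=G(sr_k)$, where $G$ is analytic on $\mathbb R$ and is not a polynomial. A relation $\sum_k a_kG_k=0$ then forces $\sum_k a_kr_k^m=0$ for infinitely many $m$, so every $a_k$ is zero.

Now take a nonzero polynomial in the values $\kappa_\theta(t_k)$. Choose $s$ so that the numbers $\sum_kp_kG_k(s)$ are distinct as $(p_k)$ ranges over its exponent vectors. Along the path, the corresponding monomial equals $\exp(-\alpha\sum_kp_kG_k(s)+o(\alpha))$. One monomial dominates all the others, so the polynomial is nonzero for large $\alpha$. ∎

For the Gaussian kernel we can dispense with generic parameters. We use the Lindemann–Weierstrass theorem [12, Theorem 1.4]: the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.

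**Proposition 2.5.** *Let $\kappa=g_Q$ and let $A$ have cyclic index at most $l$. Suppose the entries of $A$ and $Q$ and the coordinates of all sensors and centers are algebraic. Then $(A,K)$ is observable in each of the following cases.*

*(a) $d=1$ and $N\ge2l$.*

*(b) $N\ge2l$, the sensors and centers are rational, and the entries of $Q$ on and above the diagonal are linearly independent over $\mathbb Q$.*

*(c) $N=l$, and the numbers $\sum_{i=1}^l(x_i-c_{j_i})^TQ(x_i-c_{j_i})$ are distinct as $(j_1,\dots,j_l)$ ranges over $\{1,\dots,M\}^l$.*

*Proof.* An eigenspace of dimension $q\le l$ has a basis matrix $W$ with algebraic entries. For $J=(j_1,\dots,j_q)$, let $W_J$ consist of the corresponding rows. By multilinearity, the minor of $KW$ on the rows $I=(i_1,\dots,i_q)$ is

$$
D_I(Q)=\sum_J\det(W_J)\,e^{-\operatorname{tr}(QH_J)},\qquad H_J=\sum_{a=1}^q(x_{i_a}-c_{j_a})(x_{i_a}-c_{j_a})^T .
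$$

Collecting equal matrices $H_J$ gives $D_I(Q)=\sum_Hb_He^{-\operatorname{tr}(QH)}$, where the $b_H$ are algebraic and do not depend on $Q$.

In cases (a) and (b), apply Proposition 2.1 to $e^{-\|t\|^2}$, with $Q=S^TS$. It shows that for some $I$ the $b_H$ are not all zero. Distinct matrices $H$ have distinct values of $\operatorname{tr}(QH)$. This is clear in (a), and in (b) it holds because their differences are rational symmetric matrices. The Lindemann–Weierstrass theorem gives $D_I(Q)\ne0$.

In case (c), take $I=(1,\dots,q)$. Padding each $J$ with $l-q$ copies of the index $1$ shows that the exponents $\operatorname{tr}(QH_J)$ are distinct. Some $\det W_J$ is nonzero, so again $D_I(Q)\ne0$. The Hautus test completes the proof. ∎

The matrices allowed in (b) are dense among positive definite matrices. One example is $Q=\begin{pmatrix}\sqrt2&1\\1&\sqrt3\end{pmatrix}$.

Part (c) gives explicit minimal arrays for isotropic $Q$. Let $C\subset[0,1]^d\cap D^{-1}\mathbb Z^d$ for a positive integer $D$. Give the sensors coordinates $a_{ik}/p_{ik}$ in lowest terms, where the $ld$ denominators are distinct odd primes larger than $D$. If two sums in (c) coincide, then

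$$
\sum_{i,k}\frac{2D\,a_{ik}n_{ik}}{p_{ik}}\in\mathbb Z,\qquad n_i=D(c_{j_i}-c_{j_i'})\in\mathbb Z^d .
$$

Thus $p_{ik}$ divides $n_{ik}$. Since $|n_{ik}|\le D$, every $n_{ik}$ is zero and the two index tuples agree. This single array therefore observes every algebraic $A$ of cyclic index at most $l$, at every algebraic bandwidth.

Both lemmas were proved for general measures, so they also apply without a finite dictionary. Let $\Omega\subset\mathbb R^d$ be bounded and open, and consider

$$
w_{\tau+1}=\mathcal Aw_\tau,\qquad y_\tau=T_\kappa w_\tau,\qquad w_\tau\in L^2(\Omega).
$$

**Proposition 2.6.** *Let $\mathcal A$ be bounded and self-adjoint, with an orthonormal basis of eigenvectors and all multiplicities at most $l$. The outputs $(y_\tau)_{\tau\ge0}$ determine $w_0$ in each of the following cases.*

*(a) $d=1$, $N\ge2l$, and the kernel is $\kappa(s\,\cdot)$ with $\kappa$ regular and $s$ outside a countable set.*

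*(b) $\Delta(X)\ge l$, and the kernel is a mixture of $l$ Gaussians with parameters outside a null set.*

*Proof.* There are countably many eigenspaces. By Lemma 2.1 or Lemma 2.2 and analyticity, the measurement map is injective on all of them outside an exceptional set of the stated kind. The states with zero output form a closed invariant subspace. Since $\mathcal A$ is self-adjoint, this subspace is preserved by the spectral projections. If it were nonzero, it would contain an eigenvector, which is impossible. ∎

In [1], the input matrix of an actuator array is the transpose of its kernel matrix. The pair $(A,K^T)$ is controllable exactly when $(A^T,K)$ is observable, and $A^T$ has the same cyclic index as $A$. Hence Propositions 2.1–2.3 and 2.5 also hold for controllability.

## 3 Examples

### 3.1 The hypotheses on the kernel

**Analyticity cannot be omitted from Proposition 2.1.** Take $\kappa(t)=e^{-s|t|}$ with $s>0$, and $C=\{-1,0,1\}$. The weights $(1,-2\cosh s,1)$ give a field that vanishes outside $(-1,1)$. They always lie in the plane $w_1=w_3$. If this plane is an eigenspace of $A$, then $l=2$, and no array outside $(-1,1)$ observes the system at any bandwidth.

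**The shape matrix cannot be restricted to scalars when $d\ge2$.** Let $X\subset\mathbb Z^d$ be any finite array, and take $C=\{1,\dots,n\}^2\times\{0\}^{d-2}$. By Landau's theorem [13], only $o(R)$ integers up to $R$ are sums of two squares. Each sensor therefore has $o(n^2)$ distinct distances to the $n^2$ centers.

For large $n$, counting equations gives a nonzero rational $w$ that sums to zero on every sphere about every sensor. Then $Kw=0$ for every radial kernel, and $w$ is an eigenvector of a rational matrix with simple spectrum. So for isotropic kernels, no sensor count depending only on $l$ and $d$ works for all arrays and centers. This example is a finite counterpart of the failure of injectivity for spherical means studied in [14].

### 3.2 Actuation of a diffusion equation

Let $b$ be smooth and positive on $[0,1]$, and let $\kappa$ be regular. Consider

$$
\partial_\tau u=\partial_x\big(b(x)\,\partial_xu\big)+v_1(\tau)\,\kappa(s(x-x_1))+v_2(\tau)\,\kappa(s(x-x_2))
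$$

with Dirichlet boundary conditions. The time-one map of the uncontrolled equation is self-adjoint with simple eigenvalues, so Proposition 2.6(a) applies with $l=1$. Outputs are analytic in positive time, so an output that vanishes on an interval vanishes identically.

By duality, *any* two distinct positions $x_1,x_2$ make the equation approximately controllable in $L^2(0,1)$, in any positive time, for all but countably many $s$. One actuator in arbitrary position is not enough. For constant $b$, an actuator at $1/2$ is orthogonal to the mode $\sin2\pi x$ for every $s$.

## 4 Conclusions

For regular stationary kernels with generic shape, $2l$ is the exact number of sensors that guarantees observability wherever they are placed. For free families and mixtures of $l$ Gaussians with generic hyperparameters, an array works for all centers and dynamics exactly when $\Delta(X)\ge l$. By this measure, uniform grids are among the worst arrays and Sidon sets are the best.

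For a single Gaussian with generic shape, we have shown that the largest cyclic index an array handles lies between $\lfloor N/2\rfloor$ and $\Delta(X)$. The two bounds agree for centrally symmetric arrays, and we have not determined the value in general. Our results concern exact recovery and give no bound on noise amplification.
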